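# Separating Dynamic Regret from Adaptive Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic regret and adaptive regret are the two standard measures for online learning in changing environments. When gradients are of constant size, a single algorithm is nearly optimal for both, and recent reductions derive the first guarantee from the second. We ask whether every *problem* that is easy for adaptive regret is also easy for dynamic regret. For convex losses with values in $[0,1]$, the answer is no. We construct a convex domain in $\mathbb R^d$, arbitrarily close to the Euclidean ball, on which an adaptive regret of $\tilde O(\sqrt\tau)$ is attainable whatever the Lipschitz constant $G$. Nevertheless, its minimax dynamic regret for path-length $1\le P\le T$ is $\tilde\Theta(\min\{\sqrt{GTP},\,d^{1/4}\sqrt{TP},\,T^{2/3}P^{1/3}\})$. Thus the rate $T^{2/3}P^{1/3}$, which comes from the elementary conversion of adaptive regret into dynamic regret, can be the best that any algorithm achieves. On the ball itself, we show that the rate is $\Theta(\sqrt{TP})$ without any Lipschitz assumption.

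## 1 Introduction

In online convex optimization (OCO), a learner and an adversary interact for $T$ rounds. In round $t$, the learner commits to a point $w_t$ of a convex domain $\Omega\subset\mathbb R^d$, is shown a convex function $f_t$, and pays $f_t(w_t)$. Static regret is the excess of the total payment over that of the best fixed point. A fixed point is a weak benchmark when the environment drifts, so two stronger measures are in common use.

Dynamic regret (Zinkevich, 2003) lets the comparator move. For an interval $I=[i,j]$ and points $u_i,\dots,u_j\in\Omega$, we write

$$
\text{D-R}_I=\sum_{t\in I}\big(f_t(w_t)-f_t(u_t)\big),\qquad P_I=\sum_{t=i}^{j-1}\|u_{t+1}-u_t\|,
$$

where $\|\cdot\|$ is the Euclidean norm and $P_I$ is the path-length. Strongly adaptive regret (Daniely et al., 2015) fixes the comparator and lets the interval move:

$$
\text{SA-R}(T,\tau)=\max_{I\subseteq[T],\,|I|=\tau}\ \sup_{u\in\Omega}\sum_{t\in I}\big(f_t(w_t)-f_t(u)\big).
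$$

Zhang, Lu and Yang (2020) showed that the two can be minimized together. They assume that gradients are bounded by $G$, that the diameter is at most $D$, and that the losses lie in $[0,1]$. For constant $G$ and $D$, their algorithm AOA has $\text{D-R}_I=O(\sqrt{|I|(\log T+P_I)})$ on every interval. Their Theorem 1 also shows that an adaptive regret of $\tilde O(\sqrt\tau)$ implies by itself a dynamic regret of $\tilde O(\sqrt T+T^{2/3}P^{1/3})$ for path-length $P$. Since AOA does much better, this last rate looks like a defect of the conversion.

Their third assumption raises a further question. When $GD\gg1$, it excludes the linear losses behind the usual lower bounds, and the difficulty of learning depends on the shape of the domain. Suppose a domain admits an adaptive regret of $\tilde O(\sqrt\tau)$, however steep the losses are. Must it also admit, possibly by another algorithm, a dynamic regret of $\tilde O(\sqrt{T(1+P)})$?

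We show that it need not, and we determine how large the gap can be. Our example $\Omega^*$ lies inside the unit ball and can be made to contain any prescribed concentric ball of smaller radius. The table summarizes the results for $G\ge1$ and $1\le P\le T$. Tildes hide powers of $\log d$ and $\log T$.

| | Adaptive regret | Dynamic regret |
|---|---|---|
| Bound of AOA, on either domain | $\tilde O(G\sqrt\tau)$ | $\tilde O(G\sqrt{TP})$ |
| Minimax rate on the unit ball | $\tilde\Theta(\sqrt\tau)$ | $\Theta(\sqrt{TP})$ |
| Minimax rate on $\Omega^*$ | $\tilde\Theta(\sqrt\tau)$ | $\tilde\Theta\big(\min\{\sqrt{GTP},\ d^{1/4}\sqrt{TP},\ T^{2/3}P^{1/3}\}\big)$ |

For instance, take $G=T^{1/3}$ and $d\approx T^{2/3}$. On $\Omega^*$, competing with a comparator that makes a constant number of arbitrary jumps costs $\tilde O(\sqrt T)$. Competing with one whose total movement is $1$ costs every algorithm $\tilde\Omega(T^{2/3})$. The matching upper bounds come from two methods that apply to any convex body and hold on every interval.

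## 2 Related Work

We review the two measures in turn, and then what is known about their relationship.

### 2.1 Dynamic Regret

Zinkevich (2003) proved an $O(\sqrt T(1+P))$ bound for online gradient descent. Zhang et al. (2018a) obtained the minimax rate $\Theta(G\sqrt{TD(D+P)})$ for Lipschitz losses. Their lower bound uses linear losses whose range is of order $GD$. After rescaling, such losses give the lower bounds $\Omega(\sqrt\tau)$ and $\Omega(\sqrt{TP})$ in the table, but they cannot force any growth in $G$.

### 2.2 Adaptive Regret

Adaptive regret goes back to Hazan and Seshadhri (2009). Daniely et al. (2015) introduced the strong version and the geometric covering intervals, and Jun et al. (2017) obtained the rate $O(\sqrt{\tau\log T})$. The meta-algorithms in this line of work use only the range of the losses, so $G$ enters only through the static regret of the experts.

Bounded convex losses can be learned without a Lipschitz assumption. For example, continuous exponential weights has static regret $O(\sqrt{dT\log T})$ (Bubeck, 2011). Our separation requires a domain on which the dependence on $d$ is only logarithmic.

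### 2.3 The Relationship between the Two Measures

Adaptive regret implies nearly optimal dynamic regret for expert advice (Luo and Schapire, 2015) and for curved losses on boxes (Baby and Wang, 2021). It also controls the regret against the per-round minimizers (Zhang et al., 2018b). Dynamic regret on every interval was obtained by Zhang et al. (2020) and Cutkosky (2020), with recent refinements by Xie et al. (2026) and Jacobsen et al. (2026).

The closest work is that of Wang, Zhao and Zhou (2026a). They exhibit a sequence of decisions with optimal adaptive regret and dynamic regret $\Omega(T^{3/5}P^{2/5})$. They then show that this failure can be repaired: an adaptive algorithm run on an enlarged ball has nearly optimal dynamic regret. Wang et al. (2026b) give a related reduction to switching regret. Both reductions assume bounded gradients.

The negative result of Wang et al. (2026a) concerns particular decisions on a problem that other algorithms solve well. Ours holds for all algorithms. To our knowledge, it is the first separation of the two minimax rates in OCO.

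## 3 Our Results

We first present the separating domain, and then two methods that match its lower bound. Let $\mathbb B$ be the closed unit ball and $[a]_+=\max\{a,0\}$. Constants in $O(\cdot)$ are universal.

**Assumption 1.** Each $f_t$ is $G$-Lipschitz on $\Omega$. We allow $G=\infty$, which imposes no condition.

**Assumption 2.** The domain $\Omega$ is compact and convex, contains $r\mathbb B$ for some $r>0$, and has diameter at most $D$.

**Assumption 3.** Each $f_t$ is convex and maps $\Omega$ into $[0,1]$.

### 3.1 The Separation

Fix $\varepsilon\in(0,1/6]$ and an integer $L\ge1$, and let $d=2^L+L+1$. Write a point of $\mathbb R^d$ as $(x,y)$, where $x=(x_0,\dots,x_L)$ and $y$ has one coordinate $y_b$ for each $b\in\{\pm1\}^L$. Define

$$
h_b(x)=\frac{1-x_0}{\varepsilon}-1-\frac1{\sqrt L}\sum_{j=1}^Lb_jx_j
$$

and, with the convention $0/0=0$,

$$
\Omega^*=\Big\{(x,y)\in\mathbb B:\ |y_b|\le h_b(x)\text{ for all }b,\quad \sum_b\frac{y_b^2}{h_b(x)}\le1\Big\}. \tag{1}
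$$

The function $y^2/h$ is jointly convex and continuous on the cone $|y|\le h$, so $\Omega^*$ is convex and compact. On $(1-3\varepsilon)\mathbb B$ every $h_b$ is at least $1$, and therefore

$$
(1-3\varepsilon)\mathbb B\subseteq\Omega^*\subseteq\mathbb B .
$$

In particular, Assumption 2 holds with $r=1/2$ and $D=2$.

One may think of $y$ as a table of small entries and of $x$ as a pointer into the table. A bounded convex loss can be very sensitive to the entry $y_b$ where $h_b(x)$ is small. The last constraint in (1) limits how much of the table a fixed pointer exposes in this way. However, a pointer that runs through the addresses like a binary counter exposes every entry in turn, and it travels a distance of only $O(L)$.

We now describe the learner. Call $x$ *admissible* if $\|x\|<1$ and $h_b:=h_b(x)>0$ for all $b$. The fiber $F_x=\{y:(x,y)\in\Omega^*\}$ is then the intersection of the box $E_0=\prod_b[-h_b,h_b]$ with the ellipsoids $E_i=\{Q_i\le1\}$ for $i=1,2$, where

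$$
Q_1(y)=\sum_b \frac{y_b^2}{h_b},\qquad Q_2(y)=\frac{\|y\|^2}{1-\|x\|^2}.
$$

On this fiber we use the regularizer $\psi_x=\phi_0+\phi_1+\phi_2$, where $\phi_i=-\ln(1-Q_i)$ for $i=1,2$ and

$$
\phi_0(y)=\sum_b\Big[(h_b+y_b)\ln\frac{h_b+y_b}{h_b}+(h_b-y_b)\ln\frac{h_b-y_b}{h_b}\Big].
$$

**Algorithm 1** (static learner on $\Omega^*$ for horizon $n$)

1. Set $\gamma=\sqrt{\ln(2n)/n}\le1$ and $\eta=\gamma/4$. Take a $\frac1{2n}$-net of the unit ball of $\mathbb R^{L+1}$ with at most $(1+4n)^{L+1}$ points.
2. Create one expert for each admissible net point $x$. In round $t$, it computes
$$
y_t=\arg\min_{y\in F_x}\ \eta\sum_{i<t}\langle q_i,y\rangle+\psi_x(y)
$$
and proposes $(x,y_t)/(1+\gamma)$. It then sets $q_t$ to the $y$-part of a subgradient of $f_t$ at its proposal.
3. Submit the average of the proposals under Hedge with a uniform prior.

Barrier regularizers are due to Abernethy et al. (2008). Shrinking toward an interior point to control a bounded convex function appears in Flaxman et al. (2005).

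**Theorem 1.** *On $\Omega^*$, under Assumption 3 alone, AOA with Algorithm 1 as its expert algorithm satisfies*

$$
\text{SA-R}(T,\tau)=O\big(\sqrt{\tau L\ln (2T)}\big)\quad\text{for all }\tau\le T .
$$

**Theorem 2.** *Let $1\le G\le\infty$ and $0\le P\le T$. For every algorithm on $\Omega^*$, possibly randomized, there are fixed losses satisfying Assumptions 1 and 3, and comparators with $P_{[T]}\le P$, such that*

$$
\mathbb E\,\text{D-R}_{[T]}\ \ge\ \frac{\varepsilon^4}{32L^{5/4}}\ \min\Big\{\sqrt{GTP},\ d^{1/4}\sqrt{TP},\ T^{2/3}P^{1/3}\Big\}.
$$

**Remark.** We have $L\le\log_2d$, and we regard $\varepsilon$ as a constant. Theorem 1 also gives regret $\tilde O(\sqrt{T(1+S)})$ against comparators with $S$ switches. Hence, for bounded convex losses, no reduction to adaptive or switching regret can deliver $\tilde O(\sqrt{T(1+P)})$ uniformly in $G$ and $d$.

### 3.2 The First Method

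Our first method converts any adaptive algorithm $\mathcal A$ for $\Omega$ into a dynamic one. It runs $\mathcal A$ on the original domain and leaves only displacements of size $1/G$ to a second learner, so the diameter does not enter the bound. Adding the outputs of two learners is an idea of Cutkosky (2019), and the distance penalty is from Cutkosky and Orabona (2018).

For $G<\infty$, extend $f_t$ to $\mathbb R^d$ by

$$
\tilde f_t(v)=\min_{w\in\Omega}\big\{f_t(w)+G\|v-w\|\big\}+G\operatorname{dist}(v,\Omega).
$$

**Algorithm 2** (if $G=\infty$, simply run $\mathcal A$)

1. Obtain $v_t\in\Omega$ from $\mathcal A$, and $z_t$ from a copy of AOA on the ball $G^{-1}\mathbb B$.
2. Submit the projection $w_t=\Pi_\Omega[v_t+z_t]$, and take $g_t\in\partial\tilde f_t(v_t+z_t)$.
3. Pass $\ell_t(v)=\frac18[5+\langle g_t,v-v_t\rangle]_+$ to $\mathcal A$, and $z\mapsto\frac12+\frac14\langle g_t,z\rangle$ to AOA.

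**Theorem 3.** *Let Assumption 2 hold. Suppose a deterministic algorithm $\mathcal A$ has $\text{SA-R}(T,\tau)\le A\sqrt\tau$ for all $\tau$ and all losses satisfying Assumptions 1 and 3, where $A\ge\sqrt{\ln(2T)}$. Then, for such losses, every interval $I\subseteq[T]$ and all comparators, Algorithm 2 satisfies*

$$
\text{D-R}_I=O\Big(A\sqrt{|I|}+\min\Big\{A\sqrt{G|I|P_I},\ \big(A^2|I|^2P_I/r\big)^{1/3}\Big\}\Big).
$$

**Remark.** The second branch is the conversion of Zhang et al. (2020, Theorem 1) with $G$ replaced by $1/r$. Theorems 1 and 2 show that, for polylogarithmic $A$ and constant $r$, both branches are optimal up to logarithms, whatever algorithm is used.

### 3.3 The Second Method

Our second method accounts for the dimension, and it shows that the ball itself has no separation. It uses a random convex regularizer $\psi_\xi$ that is $\Lambda$-Lipschitz on $\Omega$, together with a constant $\kappa$. There are two choices.

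- **General domain:** $\psi_\xi(v)=-\langle\xi,v\rangle$ with $\xi$ uniform on $\mathbb B$. Here $\Lambda=1$ and $\kappa=2\sqrt d/r$.
- **Unit ball:** $\psi_\xi(v)=\xi\|v\|^2/2$ with $\xi$ uniform on $[1,2]$. Here $\Lambda=2$ and $\kappa=4$.

**Algorithm 3** (parameter $\gamma>0$)

Set $\eta=\gamma/\kappa$ and $W_0=0$. In round $t$:

1. Compute $v_t=\mathbb E_\xi\arg\min_{\Omega}(W_{t-1}+\psi_\xi)$ and submit $w_t=v_t/(1+\gamma)$.
2. Take $g_t\in\partial f_t(w_t)$ and set $\ell_t(v)=[1+\langle g_t,v-w_t\rangle]_+$.
3. Set $W_t(v)=\min_{v'\in\Omega}\{W_{t-1}(v')+\eta\ell_t(v')+\Lambda\|v-v'\|\}$.

With the first choice, $v_t$ is the functional Steiner point of Sellke (2020). Our analysis of both choices uses the shifting argument of Kalai and Vempala (2005).

**Theorem 4.** *Under Assumptions 2 and 3, Algorithm 3 with $\gamma$ tuned by Hedge satisfies, for all comparators,*

$$
\text{D-R}_{[T]}\le5\sqrt{\kappa\Lambda\,T\,(D+P_{[T]})}.
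$$

*This is $O\big(d^{1/4}\sqrt{T(D+P_{[T]})/r}\big)$ in general and $O\big(\sqrt{T(1+P_{[T]})}\big)$ on the unit ball. Using it as the expert algorithm of AOA gives $\text{D-R}_I=O\big(\sqrt{|I|(\ln(2T)+\kappa\Lambda(D+P_I))}\big)$ for every $I\subseteq[T]$.*

Applying Theorem 3 to the algorithm of Theorem 1, and combining the result with Theorems 2 and 4, we obtain the following.

**Corollary 5.** *For fixed $\varepsilon$, all $1\le G\le\infty$ and all $1\le P\le T$, the minimax dynamic regret on $\Omega^*$ is*

$$
\tilde\Theta\big(\min\{\sqrt{GTP},\ d^{1/4}\sqrt{TP},\ T^{2/3}P^{1/3}\}\big).
$$

**Remark.** The rate $T^{2/3}P^{1/3}$ is reached when $G\ge(T/P)^{1/3}$ and $d\ge(T/P)^{2/3}$. By Theorems 3 and 4, both conditions are necessary, up to logarithms, on any domain with constant $r$ and $D$ that admits adaptive regret $\tilde O(\sqrt\tau)$.

## 4 Analysis

We collect three tools and then prove the theorems in order.

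### 4.1 Preliminaries

Suppose Hedge is run with prior $\pi$ and learning rate $\alpha$, and the weighted average of the proposals is submitted. Under Assumption 3, its regret to expert $k$ over $n$ rounds is at most

$$
\frac{\ln(1/\pi_k)}{\alpha}+\frac{\alpha n}{8} \tag{2}
$$

(Cesa-Bianchi and Lugosi, 2006).

AOA runs a fresh expert algorithm on each geometric covering interval $J$ and combines the active experts by AdaNormalHedge. We use two facts from the proof of Theorem 5 of Zhang et al. (2020), which rest on Luo and Schapire (2015) and Daniely et al. (2015).

- Under Assumption 3 alone, the regret on $J\subseteq[T]$ to the expert of $J$ is $O(\sqrt{|J|\ln(2T)})$, whatever that expert is.
- Every interval $I$ is a disjoint union of covering intervals, with at most two of each length $2^k$. Hence $\sum_J\sqrt{|J|}\le7\sqrt{|I|}$.

Summing over this partition gives the next lemma.

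**Lemma 6.** *Suppose that, for each horizon $n\le T$, the expert algorithm has regret at most $R\sqrt n$ against all comparators of path-length at most $P$. Then AOA has $\text{D-R}_I=O\big((R+\sqrt{\ln(2T)})\sqrt{|I|}\big)$ whenever $I\subseteq[T]$ and $P_I\le P$.*

The last tool says that shrinking earns a gain that grows with the steepness of the loss.

**Lemma 7.** *Under Assumptions 2 and 3, let $v\in\Omega$, $\gamma>0$, $w=v/(1+\gamma)$, $g\in\partial f_t(w)$ and $M=\max_{u\in\Omega}\langle g,u\rangle$. Then*

$$
r\|g\|\le M,\qquad M-\langle g,w\rangle\le1,\qquad \langle g,v-w\rangle\ge\gamma(M-1).
$$

*If $\gamma\le1$, then also $M-\langle g,v\rangle\le2$ and $\gamma M\le2$.*

*Proof.* The point $w$ is interior, so a subgradient exists. The first inequality follows from $r\mathbb B\subseteq\Omega$. The second follows from $\langle g,u-w\rangle\le f_t(u)-f_t(w)\le1$. The third follows from the second, because $v-w=\gamma w$. For $\gamma\le1$ they give

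$$
0\le M-\langle g,v\rangle\le1-\gamma(M-1)\le2-\gamma M. \qquad\blacksquare
$$

### 4.2 Proof of Theorem 1

Write $B_\psi$ for the Bregman divergence of $\psi$. The key estimate is that the stability term on a fiber is only *linear* in the norm of the gradient.

**Lemma 8.** *Let $x$ be admissible and $y,y'\in\operatorname{int}F_x$. Suppose $\langle q,z-y\rangle\le2$ for all $z\in F_x$. If $0<\eta\le1/4$ and $\eta\|q\|\le1$, then*

$$
\eta\langle q,y-y'\rangle-B_{\psi_x}(y',y)\le\eta^2(2\|q\|+8).
$$

Fix a horizon $n$ and a comparator $u=(x^u,y^u)\in\Omega^*$. We first move $u$ onto the fiber of a net point. Choose a net point $x$ within distance $1/(2n)$ of $(1-1/n)x^u$. Then $x=(1-1/n)x^u+e/n$ with $\|e\|\le1/2$. Put

$$
\bar u=(x,\bar y)=(1-1/n)\,u+(1/n)(e,0).
$$

Since $(e,0)\in\Omega^*$, we have $\bar u\in\Omega^*$ and $f_t(\bar u)\le f_t(u)+1/n$.

Moreover, $h_b(x)\ge h_b(e)/n\ge1/n$ and $\|\bar u\|\le1-1/(2n)$, so $x$ is admissible. Joint convexity gives $Q_1(\bar y)\le1-1/n$, and we also have $1-Q_2(\bar y)\ge1-\|\bar u\|^2\ge1/(2n)$. The inequality $\ln(1+a)\le a$ gives $\phi_0\le2Q_1$. Therefore

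$$
\psi_x(\bar y)\le2+2\ln(2n). \tag{3}
$$

This bound is free of $d$ because of the last constraint in (1).

Now consider the expert of $x$. Let $v_t=(x,y_t)$, let $w_t'=v_t/(1+\gamma)$ be its proposal, and let $g_t$ and $M_t$ be as in Lemma 7. That lemma, with $r=1/2$, gives

$$
\langle q_t,z-y_t\rangle\le2\ \ (z\in F_x),\qquad \|q_t\|\le2M_t,\qquad \eta\|q_t\|\le\gamma M_t/2\le1 .
$$

Each $y_t$ lies in the interior of $F_x$, because $\phi_1,\phi_2$ are barriers and $\phi_0$ has infinite slope at the boundary of the box. Hence the optimal value in Step 2 increases by exactly $\eta\langle q_t,y_{t+1}\rangle+B_{\psi_x}(y_{t+1},y_t)$ from round $t$ to round $t+1$. Its initial value is $\psi_x(0)=0$. Summing these increments and applying Lemma 8,

$$
\begin{aligned}
\sum_{t=1}^n\langle q_t,y_t-\bar y\rangle
&\le\frac{\psi_x(\bar y)}\eta+\frac1\eta\sum_{t=1}^n\Big(\eta\langle q_t,y_t-y_{t+1}\rangle-B_{\psi_x}(y_{t+1},y_t)\Big)\\
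&\le\frac{4\psi_x(\bar y)}\gamma+\gamma\sum_{t=1}^n(M_t+2).
\end{aligned}
$$

On the other hand, Lemma 7 gives

$$
f_t(w_t')-f_t(\bar u)\le\langle g_t,v_t-\bar u\rangle-\langle g_t,v_t-w'_t\rangle\le\langle q_t,y_t-\bar y\rangle-\gamma(M_t-1).
$$

The terms $\gamma M_t$ cancel. By (3), the regret of this expert to $u$ is at most

$$
1+4\psi_x(\bar y)/\gamma+3\gamma n=O\big(\sqrt{n\ln(2n)}\big).
$$

By (2) with the optimal learning rate, Hedge adds $O(\sqrt{nL\ln(2n)})$. Lemma 6 with $P=0$ completes the proof. ∎

### 4.3 Proof of Lemma 8

Let $y^*$ maximize $\langle q,\cdot\rangle$ over $F_x=E_0\cap E_1\cap E_2$. The origin is interior to all three sets. Hence $q=q^0+q^1+q^2$, where $q^i$ lies in the normal cone of $E_i$ at $y^*$.

The box and both ellipsoids are centered and aligned with the axes, so each nonzero coordinate $q^i_b$ has the sign of $y^*_b$. It follows that $|q^0_b|\le|q_b|$. The numbers

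$$
\Delta_i=\langle q^i,y^*-y\rangle=\max_{z\in E_i}\langle q^i,z-y\rangle
$$

are nonnegative and sum to at most $2$. We treat the three parts separately.

*The box.* For $q_b^0\ne0$, put $\sigma_b=h_b-\operatorname{sgn}(q_b^0)y_b$, and define $\sigma_b'$ from $y'$ in the same way. Then

$$
\Delta_0=\sum_b|q^0_b|\sigma_b,\qquad \langle q^0,y-y'\rangle=\sum_b|q_b^0|(\sigma_b'-\sigma_b).
$$

Dropping nonnegative terms, $B_{\phi_0}(y',y)\ge\sum_b\big(\sigma_b'\ln(\sigma_b'/\sigma_b)-\sigma_b'+\sigma_b\big)$. For $0\le a\le1$,

$$
\sup_{\sigma'>0}\Big\{a(\sigma'-\sigma)-\sigma'\ln\frac{\sigma'}\sigma+\sigma'-\sigma\Big\}=\sigma(e^a-1-a)\le\sigma a^2 .
$$

Taking $a=\eta|q_b^0|$ and summing over $b$,

$$
\eta\langle q^0,y-y'\rangle-B_{\phi_0}(y',y)\le\eta^2\|q^0\|_\infty\Delta_0\le2\eta^2\|q\| .
$$

*The ellipsoids.* For $i=1,2$, the function $\phi_i$ is self-concordant on the interior of $E_i$. Let $\|\cdot\|_y$ be the norm defined by its Hessian at $y$. By Theorems 4.1.5 and 4.1.7 of Nesterov (2004), the unit ball of this norm around $y$ lies in $E_i$, and

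$$
B_{\phi_i}(y',y)\ge\rho-\ln(1+\rho),\qquad\text{where }\rho=\|y'-y\|_y.
$$

The first fact bounds the dual norm of $q^i$ by $\Delta_i\le2$. Hence

$$
\eta\langle q^i,y-y'\rangle-B_{\phi_i}(y',y)\le\sup_{\rho\ge0}\{2\eta\rho-\rho+\ln(1+\rho)\}=-2\eta-\ln(1-2\eta)\le4\eta^2 .
$$

Adding the three bounds proves the lemma. ∎

### 4.4 Proof of Theorem 2

Set

$$
\theta=\max\{1/G,\ 2^{-L/2},\ (P/T)^{1/3}\}\le1,\qquad s=\varepsilon\theta .
$$

Let $m$ be the largest integer in $\{0,\dots,L\}$ with $2^m\theta^2L^{3/2}\le1$, or $m=0$ if there is none. Put $N=2^m$. In either case,

$$
N\theta^2\le1,\qquad Nm\sqrt L\,\theta^2\le1,\qquad N\ge\frac1{2\theta^2L^{3/2}}. \tag{4}
$$

The last inequality follows from maximality if $m<L$, and from $\theta\ge2^{-L/2}$ if $m=L$. Call $b\in\{\pm1\}^L$ an *address* if $b_j=1$ for all $j>m$. There are $N$ addresses.

**Feasible comparators.** For an address $b$, let $p_b\in\mathbb R^{L+1}$ have coordinates

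$$
x_0=1-\varepsilon\Big(1+s+\frac{\varepsilon(1-2^{-m})}{\sqrt L}\Big),\qquad x_j=\varepsilon b_j2^{-j}\ \ (1\le j\le m),\qquad x_j=0\ \ (j>m).
$$

For every $b'\in\{\pm1\}^L$,

$$
h_{b'}(p_b)=s+\frac{\varepsilon}{\sqrt L}\sum_{j=1}^m2^{-j}(1-b_jb'_j)\ \ge\ s, \tag{5}
$$

with equality for $b'=b$. Call $y$ a *table* if its coordinates are $\pm s$ at the addresses and zero elsewhere.

We claim that $(p_b,y)\in\Omega^*$ for every address $b$ and every table $y$. The box constraints follow from (5). Since $0\le x_0\le1-\varepsilon$ and $\|y\|^2=Ns^2\le\varepsilon^2$, the squared norm of $(p_b,y)$ is at most $1-\varepsilon+2\varepsilon^2\le1$. Finally, exactly $2^{m-j}$ addresses first differ from $b$ in position $j$. So (5) and (4) give

$$
\sum_{b'}\frac{y_{b'}^2}{h_{b'}(p_b)}\le s+\sum_{j=1}^m2^{m-j}\,\frac{s^2\sqrt L\,2^{j-1}}{\varepsilon}=s+\frac{\varepsilon Nm\sqrt L\,\theta^2}{2}\le1 .
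$$

This proves the claim.

**The losses.** Let $K=\min\{T,1+\lfloor NP/L\rfloor\}$ and $k=\lfloor T/K\rfloor\ge T/(2K)$. The game has $K$ stages of $k$ rounds, and any remaining rounds have zero loss. The stages are labeled cyclically by the addresses, in the order of a binary counter that starts at zero and has most significant bit $b_1$. A *sweep* is one cycle of the counter. The last sweep may be incomplete.

For an address $b$, define the convex functions

$$
H_b^{\pm1}(x,y)=\Big[1-\frac{h_b(x)\pm y_b}{2s}\Big]_+,\qquad H_b^0(x,y)=\frac{\varepsilon h_b(x)}2 .
$$

They map $\Omega^*$ into $[0,1]$, because $|y_b|\le h_b\le2/\varepsilon$ there. Their Lipschitz constants are at most $\sqrt{\varepsilon^{-2}+2}/(2s)\le1/(\varepsilon^2\theta)$.

Let $\beta=\varepsilon s/(1+\varepsilon s)\ge\varepsilon^2\theta/2$. Draw independent variables $\zeta_t$, each equal to $+1$ or $-1$ with probability $\beta/2$ apiece and to $0$ otherwise. In a stage labeled $b$, set $f_t=\varepsilon^2H_b^{\zeta_t}$. Since $1/\theta\le G$, Assumptions 1 and 3 hold.

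We chose $\beta$ so that $\beta/(2s)=(1-\beta)\varepsilon/2$. Hence, at every point $(x,y)$,

$$
\mathbb E\,H_b^{\zeta_t}(x,y)\ge\beta\Big(1-\frac{h_b(x)}{2s}\Big)+(1-\beta)\frac{\varepsilon h_b(x)}2=\beta .
$$

As $w_t$ is independent of $\zeta_t$, the learner's expected loss in each stage is at least $\varepsilon^2k\beta$.

**The comparator.** For each stage, let $S$ be the sum of its variables $\zeta_t$. An address occurs at most once in a sweep. So we can choose a single table for the whole sweep such that $y_bS=s|S|$ in each of its stages, where $b$ is the label of the stage. In that stage the comparator is $(p_b,y)$. It does not move after the last stage.

Over the $K-1$ increments of the counter, bit $j$ flips at most $(K-1)2^j/N$ times, and each flip moves $x_j$ by $2\varepsilon2^{-j}$. The table changes at most $(K-1)/N$ times, each time by at most $2\varepsilon$. Thus

$$
P_{[T]}\le2\varepsilon(m+1)(K-1)/N\le L(K-1)/N\le P .
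$$

At the comparator we have $h_b=|y_b|=s$, so $H_b^{\pm1}=\frac12\mp\frac{y_b}{2s}$ and $H_b^0=\varepsilon s/2$. Since $\beta/2+(1-\beta)\varepsilon s/2=\beta$, its expected loss in a stage is $\varepsilon^2\big(k\beta-\frac12\mathbb E|S|\big)$.

**The regret.** Put $\nu=k\beta\ge\varepsilon^2\theta T/(4K)$. Then $\mathbb ES^2=\nu$ and $\mathbb ES^4\le\nu+3\nu^2$. Hölder's inequality gives

$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\frac12\min\{\nu,\sqrt\nu\}.
$$

Summing over the stages,

$$
\mathbb E\,\text{D-R}_{[T]}\ge\frac{\varepsilon^2K}4\min\{\nu,\sqrt\nu\}\ge\frac{\varepsilon^4}{16}\min\{\theta T,\sqrt{\theta TK}\}.
$$

If $K=T$, then $\sqrt{\theta TK}\ge\theta T$. Otherwise $K\ge NP/L$, and (4) gives $\theta TK\ge TP/(2\theta L^{5/2})$. Also, $\theta T\ge\sqrt{TP/\theta}$ because $\theta^3\ge P/T$. In both cases,

$$
\mathbb E\,\text{D-R}_{[T]}\ge\frac{\varepsilon^4}{16\sqrt2\,L^{5/4}}\sqrt{\frac{TP}\theta}.
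$$

Substituting $\theta$ and using $2^L\ge d/2$ gives the stated bound. The losses and comparators depend only on $(\zeta_t)$, so some fixed realization attains this bound in expectation over the learner's randomness. ∎

### 4.5 Proof of Theorem 3

Given $\delta>0$, partition $I$ greedily. The *anchor* of a piece is its first comparator, and a new piece starts whenever the comparator is farther than $\delta$ from the current anchor. The distances between consecutive anchors sum to at most $P_I$, so there are at most $1+P_I/\delta$ pieces.

Let $a_t$ be the anchor in round $t$, and let $e_t=u_t-a_t$. Then $\|e_t\|\le\delta$, and the sequence $(e_t)$ has path-length at most $2P_I$.

**The first branch.** Let $G<\infty$ and $\delta=1/G$. The first term of $\tilde f_t$ is a convex $G$-Lipschitz extension of $f_t$. Hence $\tilde f_t$ is convex, nonnegative and $2G$-Lipschitz. It equals $f_t$ on $\Omega$ and satisfies $f_t(w_t)\le\tilde f_t(v_t+z_t)$. For $v\in\Omega$,

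$$
\langle g_t,v-v_t\rangle\le f_t(v)-\tilde f_t(v_t+z_t)+\langle g_t,z_t\rangle\le3 .
$$

So $\ell_t$ satisfies Assumptions 1 and 3. Since $|\langle g_t,z_t-e_t\rangle|\le4$,

$$
\begin{aligned}
f_t(w_t)-f_t(u_t)&\le\min\{1,\ \langle g_t,v_t-a_t\rangle+\langle g_t,z_t-e_t\rangle\}\\
&\le\min\{5,\ \langle g_t,v_t-a_t\rangle\}+\langle g_t,z_t-e_t\rangle\\
&=8\big(\ell_t(v_t)-\ell_t(a_t)\big)+\langle g_t,z_t-e_t\rangle .
\end{aligned}
$$

By the guarantee of $\mathcal A$ on each piece and the Cauchy–Schwarz inequality, the first terms sum to at most $8A\sqrt{|I|(1+GP_I)}$.

The losses passed to AOA lie in $[0,1]$ and are $G/2$-Lipschitz on a ball of diameter $2/G$. For these parameters, Theorem 5 of Zhang et al. (2020) bounds the regret of AOA on $I$ by $O(\sqrt{|I|(\ln(2T)+GP')})$ against comparators of path-length $P'$. Applying it to $(e_t)$, we obtain

$$
\text{D-R}_I=O\big(A\sqrt{|I|(1+GP_I)}\big). \tag{6}
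$$

**The second branch.** Algorithm 2 has adaptive regret $O(A\sqrt\tau)$. This follows from (6) if $G<\infty$, and from the hypothesis if $G=\infty$. So we may assume $P_I>0$.

For $\gamma>0$, use the partition with $\delta=\gamma r$. Then $-e_t/\gamma\in\Omega$, and convexity gives

$$
f_t\Big(\frac{a_t}{1+\gamma}\Big)=f_t\Big(\frac{u_t+\gamma(-e_t/\gamma)}{1+\gamma}\Big)\le f_t(u_t)+\gamma .
$$

The points $a_t/(1+\gamma)$ are constant on each piece. Therefore

$$
\text{D-R}_I\le O\Big(A\sqrt{|I|\big(1+P_I/(\gamma r)\big)}\Big)+\gamma|I| .
$$

Choosing $\gamma=\big(A^2P_I/(r|I|)\big)^{1/3}$ completes the proof. ∎

### 4.6 Proof of Theorem 4

Each $W_t$ is convex and continuous. The minimizer in Step 1 is unique for every $\xi$ in the quadratic case. It is unique for almost every $\xi$ in the linear case, since the conjugate of $W_{t-1}$ is differentiable almost everywhere.

Define $\Psi(W)=\mathbb E_\xi\min_\Omega(W+\psi_\xi)$ and $M_t=\max_{u\in\Omega}\langle g_t,u\rangle$.

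**Lemma 9.** *For both regularizers,*

$$
\Psi(W_{t-1}+\eta\ell_t)-\Psi(W_{t-1})\ge\eta\ell_t(v_t)-\kappa\eta^2M_t.
$$

Since $\psi_\xi$ is $\Lambda$-Lipschitz, $\Psi(W_t)=\Psi(W_{t-1}+\eta\ell_t)$. Lemma 7 gives $\ell_t(v_t)\ge1+\gamma(M_t-1)$. With $\gamma=\kappa\eta$, Lemma 9 therefore yields

$$
\Psi(W_T)-\Psi(W_0)\ge\eta(1-\gamma)T .
$$

By induction, $W_T(u_T)\le\eta\sum_t\ell_t(u_t)+\Lambda P_{[T]}$. Also, $\psi_\xi(u_T)-\min_\Omega\psi_\xi\le\Lambda D$. Hence

$$
\Psi(W_T)-\Psi(W_0)\le\eta\sum_t\ell_t(u_t)+\Lambda(D+P_{[T]}).
$$

Moreover, $f_t(w_t)-f_t(u_t)\le\min\{1,\langle g_t,w_t-u_t\rangle\}=1-\ell_t(u_t)$. Combining these three inequalities,

$$
\text{D-R}_{[T]}\le\frac{C}{\gamma}+\gamma T,\qquad C:=\kappa\Lambda(D+P_{[T]})\ge1 .
$$

Run one copy for each $\gamma_k=2^k/\sqrt T$ with $0\le k\le\lceil\log_2\sqrt T\rceil$. Combine the copies by Hedge with $\alpha=1/\sqrt T$ and $\pi_k\propto2^{-k}$. By (2), the additional regret to copy $k$ is at most $\sqrt T((k+1)\ln2+1/8)\le\gamma_kT$.

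If $C\le T$, some $\gamma_k$ lies in $[\sqrt{C/T},2\sqrt{C/T}]$, and the total regret is at most $5\sqrt{CT}$. If $C>T$, the trivial bound $T$ suffices. The statement for intervals follows from Lemma 6. ∎

### 4.7 Proof of Lemma 9

We drop time indices. Write $\ell=[a]_+$, where $a(u)=1+\langle g,u-w\rangle$. By Lemma 7, $a\le2$ on $\Omega$. Let $V(\xi)$ and $z(\xi)$ be the minimum value and a minimizer of $W+\psi_\xi$. Let $V^+(\xi)$ be the minimum value of $W+\eta\ell+\psi_\xi$. Since $\ell\ge0$ and $\ell\ge a$,

$$
V^+(\xi)\ge\max\Big\{V(\xi),\ \min_\Omega(W+\eta a+\psi_\xi)\Big\}. \tag{7}
$$

**General domain.** The inner minimum in (7) is attained at $z(\xi-\eta g)$, so it is at least $V(\xi)+\eta a(z(\xi-\eta g))$. Thus

$$
V^+(\xi)-V(\xi)\ge\eta\,\ell(z(\xi-\eta g)).
$$

Let $\omega_d$ be the volume of the $d$-dimensional unit ball. Integrating over lines parallel to $g$ shows that the total variation distance between $\xi$ and $\xi-\eta g$ is at most

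$$
\eta\|g\|\,\omega_{d-1}/\omega_d\le\eta\|g\|\sqrt d\le\eta M\sqrt d/r .
$$

Since $0\le\ell\le2$, we get $\mathbb E\,\ell(z(\xi-\eta g))\ge\mathbb E\,\ell(z(\xi))-2\eta M\sqrt d/r$. Jensen's inequality gives $\mathbb E\,\ell(z(\xi))\ge\ell(v)$, which proves the claim.

**Unit ball.** Here $M=\|g\|$. Let $\mu=\xi+\eta M$ and $z=z(\mu)$. For every $u\in\mathbb B$, strong convexity and a direct expansion give

$$
W(u)+\psi_\mu(u)\ge W(z)+\psi_\mu(z)+\frac\mu2\|u-z\|^2,
$$

$$
a(u)-\frac M2\|u\|^2=a(z)-\frac M2\|z\|^2+\langle g-Mz,u-z\rangle-\frac M2\|u-z\|^2 .
$$

Adding $\eta$ times the second relation to the first, and using $\xi\ge1$,

$$
\begin{aligned}
W(u)+\eta a(u)+\psi_\xi(u)&\ge V(\xi)+\eta a(z)+\eta\langle g-Mz,u-z\rangle+\frac\xi2\|u-z\|^2\\
&\ge V(\xi)+\eta a(z)-\frac{\eta^2}2\|g-Mz\|^2 .
\end{aligned}
$$

If $a(z)\ge0$, then

$$
\|g-Mz\|^2\le2M(M-\langle g,z\rangle)=2M\big(\max_{\mathbb B}a-a(z)\big)\le4M .
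$$

If $a(z)<0$, then $\ell(z)=0$. In both cases, (7) gives

$$
V^+(\xi)-V(\xi)\ge\eta\,\ell(z(\xi+\eta M))-2\eta^2M .
$$

The total variation distance between $\xi$ and $\xi+\eta M$ is at most $\eta M$. Removing the shift therefore costs at most another $2\eta^2M$ in expectation. Jensen's inequality completes the proof. ∎

## 5 Conclusion and Future Work

For bounded convex losses, the attainable adaptive regret of a domain does not determine its attainable dynamic regret. The ball and the nearby body $\Omega^*$ have the same adaptive regret up to logarithms. Their dynamic regrets are of order $\sqrt{TP}$ and, for steep losses in high dimension, $T^{2/3}P^{1/3}$. Our conversion shows that no larger gap is possible on a domain of constant inradius.

Three questions remain. First, Algorithm 1 uses $T^{O(\log d)}$ experts. This suffices for a separation of minimax rates, but a polynomial-time learner would be preferable. Second, the upper and lower bounds on $\Omega^*$ differ by logarithmic factors. Third, we do not know which geometric quantity determines the price of path-length on an arbitrary convex body.
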